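# Distributed Random Reshuffling over Adaptively Chosen Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed random reshuffling (D-RR) for $n$ agents, each holding $m$ smooth and strongly convex functions with condition number $\kappa$. The mixing matrices are symmetric and stochastic, have spectral gap at least $1/\tau$, and may depend on the samples drawn so far. We show that such a network can exploit sampling without replacement, even when all agents hold the same dataset.

For a shared dataset, take as unit the $\mathcal O(1/(mT^2))$ squared error of one agent that reshuffles alone for $T$ epochs. With positive semidefinite matrices, the worst-case error of D-RR is of order $\min\{n^2,\tau,\tau^2/m^2\}$, up to a logarithm when $n^2$ is the smallest entry. Without positive semidefiniteness it is of order $\tau^2/m^2$. These statements hold for $m\ge16$, $\kappa\ge4$, $\min\{n,\sqrt\tau,\tau/m\}\ge32$ and large $T$. The lower bounds apply to the network average, for every deterministic epoch-wise stepsize sequence in $[0,1/L]$, where $L$ is the smoothness constant. In an example with $m=n$ on a connected graph of degree five, D-RR is worse than distributed SGD by a factor of order $n$ for $n\le T\le n^2$.

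## I. Introduction

Consider $n$ agents that cooperate over a network to solve

$$\min_{x\in\mathbb R^p}\ \frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\frac1m\sum_{j=1}^m f_{i,j}(x). \tag{1}$$

In the D-RR method of Huang, Li, Milzarek, Pu and Qiu [1], every agent passes through its functions in a fresh random order in each epoch, and averages with its neighbors after each gradient step. For smooth, strongly convex components, the squared error after $T$ epochs is $\mathcal O(\tau^3/(mT^2))$, where $1/\tau$ is the spectral gap (see [1, Theorem 1] and [8, Table II]). Since distributed stochastic gradient descent (DSGD) has rate $\mathcal O(1/(mnT))$, D-RR is the faster method for large $T$.

The proof in [1] uses two properties of the mixing matrix: it preserves averages and it contracts disagreement. Both survive if the matrix changes in response to the run, as it does when links depend on the agents' states [2] or are scheduled by an adversary. Reshuffling has a weakness in this setting, because the samples already used in an epoch reveal the sum of those still to come. We therefore ask: *How far can the guarantee of D-RR be improved from these two properties alone, and can a network that reacts to the past turn reshuffling into a disadvantage?*

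We answer both questions for shared data and networks that mix more slowly than an epoch.

### A. Related Work

For one agent, the $\mathcal O(1/(mT^2))$ rate is proved, up to logarithms, in [3]. Lower bounds for constant stepsizes appear in [4], [5], and Liu [6] shows that reshuffling dominates SGD in smooth convex optimization. Yun, Rajput and Sra [7] give upper and lower bounds for reshuffling with periodic exact averaging. Huang, Zhou and Pu [8] reduce the factor $\tau^3$ to $\tau$ on a fixed network by adding gradient tracking or exact diffusion.

Time-varying graphs are treated in [9] for a proximal reshuffling method and in [10] for DSGD. They are known to limit acceleration [11] and to destroy the linear speedup of stochastic Push-Pull [12]. In [9]–[12] the network does not react to the sampling. We are not aware of an earlier lower bound for reshuffling over networks that do.

Several ingredients have precedents. Lemma 2 extends the limit-point argument of [1], [3]. Piecewise quadratic hard instances are used in [4], [5]. The predictability of a balanced random order is the selection bias of Blackwell and Hodges [13]. Our network resembles a counter-current heat exchanger [14]. Lemma 3 is related in spirit to Meshulam's boundedness theorem for products of affine projections [15].

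**Table I.** Squared error in units of $\kappa\sigma^2/(\mu^2mT^2)$, under the conditions of Corollary 1. The first row suppresses the dependence on $\kappa$ and on the initial point.

| Method | Network | Error |
|---|---|---|
| D-RR [1] | fixed | $\mathcal O(\tau^3)$ |
| D-RR | time-varying, independent of the samples | $\mathcal O(\tau/m)$ |
| D-RR | adaptive, positive semidefinite | $\tilde\Theta(\min\{n^2,\tau,\tau^2/m^2\})$ |
| D-RR | adaptive | $\Theta(\tau^2/m^2)$ |
| DSGD | adaptive | $\mathcal O(T/n+\tau/m)$ |

### B. Main Contributions

All results concern smooth, strongly convex components.

We first prove upper bounds for D-RR over adaptive networks, allowing heterogeneous data (Theorem 1). One of them needs no connectivity. For shared data and positive semidefinite matrices, the error is $\mathcal O(n^2\log(mT)/(mT^2))$ whatever the network does.

We then construct networks that attain the adaptive bounds for shared data, under the parameter restrictions in the abstract (Theorem 2 and Corollary 1). The agents sit on rings, average in pairs, and sometimes exchange seats with their partner. The error appears as a bias of the network average, so a final exact averaging does not remove it.

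Finally, we give an example on a sparse connected graph, with $m=n$, in which D-RR needs $\Omega(n^3)$ epochs before it can match the $\mathcal O(1/(mnT))$ guarantee of DSGD (Corollary 2).

### C. Notation

Steps are indexed by $k=tm+\ell$, with epoch $t$ and $0\le\ell<m$, and $K=mT$. Bold letters denote $n\times p$ matrices with one row per agent. We write $J=\frac1n\mathbf 1\mathbf 1^\top$, $\mathbf x^\perp=(I-J)\mathbf x$, and $\bar x$ for the average row. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_2$ is the spectral norm, and

$$\|\mathbf x\|_{\mathbb E}=\big(\tfrac1n\mathbb E\|\mathbf x\|^2\big)^{1/2}.$$

The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### D. Organization

Section II describes the model. Sections III and IV contain the upper and lower bounds, Section V gives the sparse example, and Section VI concludes. The lemmas are proved in the appendices.

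## II. D-RR over Adaptive Networks

### A. Algorithm

Let $m\ge2$. In every epoch, each agent draws an independent uniform permutation of its $m$ functions. Let $\pi_{i,k}$ be the index that agent $i$ uses at step $k$, and put $F_k(\mathbf x)=\sum_i f_{i,\pi_{i,k}}(x_i)$. From a deterministic $\mathbf x_0$, with deterministic stepsizes $\alpha_t$, D-RR performs

$$\mathbf x_{k+1}=W_k\big(\mathbf x_k-\eta_k\nabla F_k(\mathbf x_k)\big),\qquad \eta_k=\alpha_{\lfloor k/m\rfloor}. \tag{2}$$

DSGD is the same recursion with independent uniform indices. Let $\mathcal F_k$ be generated by the indices used before step $k$ and by a random seed that is independent of all indices.

**Assumption 1.** Each $W_k$ is nonnegative, symmetric, stochastic and $\mathcal F_{k+1}$-measurable. Moreover, $\|W_k-J\|_2\le\rho$ for a fixed $\rho\in[0,1]$.

We call such a network *adaptive* and set $\tau=1/(1-\rho)\in[1,\infty]$. It is *oblivious* if every $W_k$ is $\mathcal F_0$-measurable, and *PSD* if every $W_k$ is positive semidefinite. Pairwise averaging and lazy Metropolis weights give PSD networks. The value $\rho=1$ imposes no connectivity.

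**Assumption 2.** Each $f_{i,j}$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.

Let $\kappa=L/\mu$, let $x^*$ solve (1), and put $\mathbf x^*=\mathbf 1(x^*)^\top$ and $D=\|\mathbf x_0-\mathbf x^*\|_{\mathbb E}$. Let $\sigma_{i,r}^2$ be the variance of the $r$th coordinate of $\nabla f_{i,j}(x^*)$ over uniform $j$. Define

$$\sigma^2=\frac1n\sum_{i,r}\sigma_{i,r}^2,\qquad \hat\sigma^2=\sum_r\max_i\sigma_{i,r}^2,\qquad \zeta^2=\frac1n\sum_i\|\nabla f_i(x^*)\|^2 .$$

The constant $\sigma_*^2$ of [1] equals $\sigma^2+\zeta^2$. The data are *shared* if $f_{i,j}$ does not depend on $i$. In that case $\zeta=0$ and $\hat\sigma=\sigma$.

### B. Roadmap: Upper Bounds

We compare (2) with an averaging process that contains no stepsizes:

$$\mathbf w_0=0,\qquad \mathbf w_{k+1}=\big(1-\tfrac1K\big)W_k\big(\mathbf w_k-\nabla F_k(\mathbf x^*)\big),\qquad V=\max_{k\le K}\|\mathbf w_k\|_{\mathbb E}. \tag{3}$$

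Lemma 2 bounds the optimization error in terms of $V$. Lemma 4 then bounds $V$ in three ways:

1. by how well the next sample can be predicted;
2. by the energy that one PSD round can inject;
3. by an invariant polytope, given in Lemma 3.

### C. Roadmap: Lower Bounds

Two agents that have just averaged hold the same vector. They can therefore exchange seats without changing the vector held at any seat. In this way the network moves the sources of future noise while the values stay in place.

Lemma 5 shows that sorting the agents by their expected future noise drives a slow mode of a ring. Lemma 6 converts the resulting disagreement into a bias of the average.

## III. Convergence Analysis: Upper Bounds

### A. Supporting Lemmas

Let $\boldsymbol\xi_k$ have rows $\nabla f_i(x^*)-\nabla f_{i,\pi_{i,k}}(x^*)$, and let $\mathbf S_k=\sum_{j<k}\boldsymbol\xi_j$. Under reshuffling, $\mathbf S_k$ vanishes at the end of each epoch.

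**Lemma 1.** Under reshuffling, the rows of $\mathbf S_k$ are independent and centered. For $k=tm+\ell$,

$$\mathbb E\,(\mathbf S_k)_{ir}^2=\frac{\ell(m-\ell)}{m-1}\sigma_{i,r}^2\le\frac m2\sigma_{i,r}^2,\qquad \mathbb E[\boldsymbol\xi_k\mid\mathcal F_k]=-\frac{\mathbf S_k}{m-\ell}.$$

If $\nu>0$ and $\nu\ge m\sigma_{i,r}^2$, then $\mathbb P(|(\mathbf S_k)_{ir}|>y)\le2e^{-y^2/\nu}$ for all $y\ge0$.

*Proof.* See Appendix A.1.

**Lemma 2.** Let Assumptions 1 and 2 hold, and choose

$$\alpha_t=\frac4{\mu m(t+t_0)},\qquad t_0=\max\{1,4\kappa/m\}. \tag{4}$$

For $T\ge t_0$, both D-RR and DSGD satisfy

$$\|\mathbf x_K-\mathbf x^*\|_{\mathbb E}\le\frac{t_0^2D}{T^2}+\frac{76\sqrt\kappa\,V}{\mu mT}.$$

*Proof.* See Appendix A.2.

The next lemma shows that PSD averaging cannot build up large disagreement from bounded offsets, even on a disconnected network. Define the permutohedron

$$\mathcal P=\Big\{z\in\mathbb R^n:\ \mathbf 1^\top z=0,\ \ \sum_{i\in\mathcal I}z_i\le|\mathcal I|(n-|\mathcal I|)\ \text{ for all }\mathcal I\subseteq[n]\Big\}.$$

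Taking singletons and their complements gives $\|z\|_\infty\le n-1$ on $\mathcal P$.

**Lemma 3.** Let $W$ be nonnegative, symmetric, stochastic and positive semidefinite. If $z\in\mathcal P$ and $\|s\|_\infty\le\frac12$, then $W(z+s)-s\in\mathcal P$.

*Proof.* See Appendix A.3.

### B. Preliminary Results

**Lemma 4.** Let Assumption 1 hold and put $h=\min\{\tau,K\}$. Then

$$V^2\le Cm\Big(\frac{\sigma^2}n+\frac{\zeta^2h^2}m+\Xi\Big),$$

where $\Xi$ may be taken as follows.

- (a) For D-RR on any adaptive network, $\Xi=\sigma^2(h/m+h^2/m^2)$.
- (b) For D-RR on a PSD network, $\Xi=\min\{\sigma^2h,\ \hat\sigma^2n^2\log(1+h/n^2)\}$.
- (c) For D-RR on an oblivious network, $\Xi=\sigma^2h/m$.
- (d) For DSGD on any adaptive network, $\Xi=\sigma^2(T/n+h/m)$.

*Proof.* See Appendix A.4.

### C. Main Results: Upper Bounds

**Theorem 1.** Let Assumptions 1 and 2 hold, use the stepsizes (4), and let $T\ge t_0$. With $h$ and $\Xi$ as in any applicable case of Lemma 4,

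$$\frac1n\sum_{i=1}^n\mathbb E\|x_{i,K}-x^*\|^2\le\frac{2t_0^4D^2}{T^4}+\frac{C\kappa}{\mu^2mT^2}\Big(\frac{\sigma^2}n+\frac{\zeta^2h^2}m+\Xi\Big).$$

*Proof.* Square the inequality of Lemma 2 and apply Lemma 4. ∎

**Remark 1.** Longer epochs remove the cost of adaptivity from this bound. Suppose $m\le\tau<\infty$, and let each agent shuffle $\lceil\tau/m\rceil$ copies of its list together. This leaves $f_i$, $\sigma$ and $\zeta$ unchanged, and the new epoch length lies in $[\tau,2\tau]$. Case (a) then gives the noise term $C\kappa\sigma^2\tau/(\mu^2K^2)$, which is the bound (c) for oblivious networks.

## IV. Convergence Analysis: Lower Bounds

Throughout this section, $n\ge2$, $m\ge16$, $\kappa\ge4$ and $\sigma,D>0$. We put

$$q=\lfloor m/4\rfloor,\qquad h'=\min\{\tau,K/\kappa\},\qquad \Gamma(y)=\min\{n,\sqrt y,\ y/m\}.$$

### A. Construction

**The instance.** Let $x=(u,v)\in\mathbb R^2$ and $\mathcal C=\{(u,v):|v|\le u/\sqrt\kappa\}$. All agents start at $(D,0)$ and hold the functions

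$$f_{i,j}(x)=g(x)-a_jv,\qquad g(x)=\frac\mu2\|x\|^2+\frac{L-\mu}2\operatorname{dist}^2(x,\mathcal C). \tag{5}$$

Here $a_1,\dots,a_m$ are any numbers with mean $0$ and mean square $\sigma^2$. Half the squared distance to a closed convex set is convex and 1-smooth. Hence Assumption 2 holds, and $x^*=0$.

**Keys.** After the first $q$ steps of an epoch, the *key* $\chi_i$ of agent $i$ is the mean of the $m-q$ numbers $a_j$ that it has not yet used. The key is determined by the samples already drawn.

**The PSD network.** Suppose $\Gamma(h')\ge32$. Let $N$ be the largest power of two with $N\le\Gamma(h')$. Let $d$ be the largest power of two with $d\le\min\{q,N/8\}$, so that $d\ge4$.

Seat the agents on $\lfloor n/N\rfloor$ rings, each with seats $1,\dots,N$ taken modulo $N$. Any remaining agents keep separate seats. In each ring, split the seats $1,\dots,N/8$ into consecutive *blocks* of length $d$.

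For $s\in\{0,1\}$, an *$s$-pair* is a pair of ring seats $\{j,j+1\}$ with $j\equiv s\pmod2$. The matrix $A_s$ averages every $s$-pair and fixes the seats outside the rings. In terms of seats, each epoch runs as follows.

1. The steps $q\le\ell<q+d$ are *averaging steps*. They use $\rho A_s+(1-\rho)J$, with $s$ alternating from one averaging step to the next.
2. After such a step, the two agents of an $s$-pair exchange seats if the pair lies inside a block and the lower seat has the larger key.
3. All other steps use $\rho I+(1-\rho)J$, and nobody moves.

**The general network.** Seat the agents in $\lfloor n/2\rfloor$ pairs, each with a lower and an upper seat. At step $\ell=q$, use $\rho P+(1-\rho)J$, where $P$ transposes those pairs whose lower seat has the larger key. The agents of these pairs then exchange seats. All other steps use $\rho I+(1-\rho)J$.

In both networks $W_k$ is $\mathcal F_k$-measurable, satisfies Assumption 1, and does not depend on the stepsizes.

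### B. Supporting Lemmas

Let $R_k=\frac1n\sum_i\mathbb E|v_{i,k}|$. We isolate the property of the two networks that the argument needs.

**Definition 1.** A network is a *$(b,H)$-pump* for (5) if, for every stepsize sequence in $[0,1/L]$, there are numbers $Y_k,\theta_k,b_k,\lambda_k$ with

$$Y_{k+1}=\lambda_k(Y_k+\eta_kb_k-\eta_k\theta_k),\qquad |Y_k|\le R_k,\qquad|\theta_k|\le LR_k, \tag{6}$$

such that:

- $b_k\ge0$ at every step, and $b_k\ge b$ whenever $\ell\ge2q$;
- $\lambda_k\in(0,1]$, and the product of the $\lambda_k$ over each epoch is at least $e^{-1/H}$.

**Lemma 5.** If $\Gamma(h')\ge32$, the PSD network is a $(b,H)$-pump with $bH\ge c\,\sigma\,\Gamma(h')/\sqrt m$. If $h'\ge2m$, the general network is a $(b,H)$-pump with $bH\ge c\,\sigma h'/m^{3/2}$. In both cases $1\le H\le T/\kappa$.

*Proof.* See Appendix B.1.

**Lemma 6.** On a $(b,H)$-pump with $1\le H\le T/\kappa$, every stepsize sequence in $[0,1/L]$ gives

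$$\mathbb E\,\bar u_K\ge c\min\Big\{D,\ \frac{\sqrt\kappa\,bH}{\mu T}\Big\}.$$

*Proof.* See Appendix B.2.

### C. Main Results: Lower Bounds

**Theorem 2.** Let $n\ge2$, $m\ge16$ and $\kappa\ge4$. Run D-RR on the shared instance (5), with any deterministic $\alpha_0,\dots,\alpha_{T-1}\in[0,1/L]$.

(a) If $\Gamma(h')\ge32$, then on the PSD network

$$\|\mathbb E\bar x_K-x^*\|^2\ge c\min\Big\{D^2,\ \frac{\kappa\sigma^2}{\mu^2mT^2}\,\Gamma(h')^2\Big\}.$$

(b) If $h'\ge2m$, then on the general network the same bound holds with $h'/m$ in place of $\Gamma(h')$.

*Proof.* Combine Lemmas 5 and 6, and use $x^*=0$. ∎

Fix $n,m,\mu,L,\sigma,D$ and $\rho$. Let $\mathcal E_T$ be the infimum, over stepsize sequences in $[0,1/L]$, of the worst value of $\|\mathbf x_K-\mathbf x^*\|_{\mathbb E}^2$ for D-RR over shared instances and adaptive networks with these parameters. Define $\mathcal E_T^+$ in the same way for PSD networks.

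**Corollary 1.** Let $m\ge16$, $\kappa\ge4$, $\sigma,D>0$, $\rho<1$ and $\Gamma(\tau)\ge32$. For all sufficiently large $T$,

$$c\,\frac{\tau^2}{m^2}\le\frac{\mu^2mT^2}{\kappa\sigma^2}\,\mathcal E_T\le C\,\frac{\tau^2}{m^2},\qquad c\,\Gamma(\tau)^2\le\frac{\mu^2mT^2}{\kappa\sigma^2}\,\mathcal E_T^+\le C\,\Lambda\,\Gamma(\tau)^2 .$$

Here $\Lambda=1$ if $n\ge\min\{\sqrt\tau,\tau/m\}$, and $\Lambda=\log(1+\tau/n^2)$ otherwise.

*Proof.* For large $T$ we have $h=h'=\tau$, and the minimum in Theorem 2 is its second entry. The lower bounds then follow from Jensen's inequality.

For the upper bounds, use cases (a) and (b) of Theorem 1 with $\zeta=0$ and $\hat\sigma=\sigma$. The term of order $T^{-4}$ is eventually negligible. Since $\Gamma(\tau)\ge32$, we have $\tau/m\le\tau^2/m^2$, and the term $\sigma^2/n$ is absorbed. ∎

**Remark 2.** Consider shared data and $\rho=1$. The PSD network then consists of ordinary pairwise averages and idle rounds. For $n\ge32$ and large $T$, it forces an error of order $n^2\kappa\sigma^2/(\mu^2mT^2)$, so linear speedup becomes quadratic slowdown. By Theorem 1(b), no PSD network does worse by more than a factor of order $\log(mT)$.

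Without positive semidefiniteness, Theorem 2(b) keeps the error above $c\min\{D^2,\sigma^2/(\kappa\mu^2m)\}$ for all $T\ge2\kappa$. Thus D-RR does not converge, whereas DSGD still does by Theorem 1(d).

## V. An Example on a Sparse Graph

For $\rho<1$, the networks above contain the dense term $(1-\rho)J$. The effect does not depend on this term.

**Corollary 2.** Let $n=m\ge128$ be a power of two, and take (5) with $\kappa=4$ and $D=\sigma/\mu$. There is an adaptive PSD network whose matrices are all relabelings of one matrix, supported on a connected graph of degree five, with the following property. For every $T\ge n$ and all deterministic stepsizes in $[0,1/L]$, D-RR satisfies

$$\|\mathbb E\bar x_K-x^*\|^2\ge c\,\frac{\sigma^2}{\mu^2}\cdot\frac n{T^2}.$$

In contrast, with the stepsizes (4), the mean squared error is at most

- $C\frac{\sigma^2}{\mu^2}\big(\frac1{n^2T}+\frac1{T^2}\big)$ for DSGD on any adaptive network with the same $\rho$;
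- $C\frac{\sigma^2}{\mu^2}\cdot\frac1{nT^2}$ for one agent that reshuffles alone.

*Proof.* Use one ring with $N=n$ and $d=n/8$. At every step apply $A_sA_{1-s}A_s$, with $s$ alternating. Exchange seats as before after the steps $q\le\ell<q+d$.

This matrix equalizes each $s$-pair. It acts on the $n/2$ pair averages as the walk on a cycle with weights $(\frac14,\frac12,\frac14)$. Hence it is positive semidefinite, its graph is connected of degree five, and $\rho=\cos^2\omega$ with $\omega=2\pi/n$. In particular $\tau\le n^2$.

The proof of Lemma 5 applies with $\lambda_k=\cos^3\omega$, by three uses of (10). Since $\cos^{3m}\omega\ge e^{-120/n}$, the network is a pump with $H=n/120$ and $b=c\sigma/\sqrt n$. Lemma 6 gives the lower bound.

The two upper bounds are Theorem 1(d), and Theorem 1(c) for a single agent with $\rho=0$. ∎

**Remark 3.** For $n\le T\le n^2$, D-RR is worse than DSGD in this example by a factor of at least $cn$. For all $T\ge n$, it is worse than not communicating by a factor of at least $cn^2$.

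## VI. Conclusions

A network that reacts to past samples can convert the cancellation within each epoch of D-RR into a bias. For shared, strongly convex data and slowly mixing networks, we determined the size of this effect under the conditions of Corollary 1. Its order depends on whether the mixing matrices are positive semidefinite, which the spectral gap does not record.

A logarithmic gap remains for PSD networks with few agents. Our lower bounds do not apply to fixed networks, and we have not treated nonconvex objectives.

## Appendix A. Proofs for the Upper Bounds

We use the following fact about nonnegative sequences. If

$$\epsilon_{k+1}\le\sqrt{\gamma_k^2\epsilon_k^2+a_k^2}+b_k, \tag{7}$$

then $\epsilon_k\le\epsilon_k'+\epsilon_k''$, where $\epsilon'_0=\epsilon_0$, $\epsilon''_0=0$, and

$$(\epsilon'_{k+1})^2=\gamma_k^2(\epsilon'_k)^2+a_k^2,\qquad \epsilon''_{k+1}=\gamma_k\epsilon''_k+b_k.$$

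This follows by induction from $\sqrt{(x+y)^2+a^2}\le\sqrt{x^2+a^2}+y$ for $x,y\ge0$. Throughout, $\delta=1/K\le\frac12$.

### A.1. Proof of Lemma 1

Fix an agent and a coordinate, and let $a_1,\dots,a_m$ be the corresponding noise values. They sum to zero. Hence two different draws in an epoch have covariance $-\sigma_{i,r}^2/(m-1)$, and the unused values sum to $-(\mathbf S_k)_{ir}$. This gives both identities. Different rows depend on independent permutations.

Write $S=(\mathbf S_k)_{ir}=\sum_ja_j(I_j-\ell/m)$, where $I_j$ indicates that index $j$ has been used in the current epoch. These indicators are negatively associated [16]. In particular, $\mathbb E\prod_j\phi_j(I_j)\le\prod_j\mathbb E\phi_j(I_j)$ for nonnegative functions $\phi_j$ that are all nondecreasing or all nonincreasing.

Split $S=S^++S^-$ according to the sign of $a_j$. The Cauchy–Schwarz inequality and Hoeffding's lemma give, for real $\theta$,

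$$\mathbb Ee^{\theta S}\le\big(\mathbb Ee^{2\theta S^+}\,\mathbb Ee^{2\theta S^-}\big)^{1/2}\le\exp\Big(\frac{\theta^2}4\sum_ja_j^2\Big)\le e^{\theta^2\nu/4}.$$

Markov's inequality with $\theta=\pm2y/\nu$ gives the tail bound. ∎

### A.2. Proof of Lemma 2

Let $\mathbf y_k=\mathbf x^*+\eta_k\mathbf w_k$, $\mathbf e_k=\mathbf x_k-\mathbf y_k$ and $\boldsymbol\Delta_k=\nabla F_k(\mathbf x_k)-\nabla F_k(\mathbf x^*)$. By (2) and (3),

$$\mathbf e_{k+1}=W_k(\mathbf e_k-\eta_k\boldsymbol\Delta_k)+\Big(\frac{\eta_k}{1-\delta}-\eta_{k+1}\Big)\mathbf w_{k+1}.$$

Let $\mathcal D(\mathbf y,\mathbf x)=F_k(\mathbf y)-F_k(\mathbf x)-\langle\nabla F_k(\mathbf x),\mathbf y-\mathbf x\rangle$. As in [3], the three-point identity and Assumption 2 give

$$\begin{aligned}\langle\mathbf e_k,\boldsymbol\Delta_k\rangle&=\mathcal D(\mathbf y_k,\mathbf x_k)+\mathcal D(\mathbf x_k,\mathbf x^*)-\mathcal D(\mathbf y_k,\mathbf x^*)\\&\ge\frac\mu2\|\mathbf e_k\|^2+\frac1{2L}\|\boldsymbol\Delta_k\|^2-\frac{L\eta_k^2}2\|\mathbf w_k\|^2 .\end{aligned}$$

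We have $\eta_k\le1/L$ and $\|W_k\|_2\le1$. Therefore $\epsilon_k=\|\mathbf e_k\|_{\mathbb E}$ satisfies

$$\epsilon_{k+1}\le\sqrt{(1-\mu\eta_k)\epsilon_k^2+L\eta_k^3V^2}+(2\delta\eta_k+\eta_k-\eta_{k+1})V .$$

Put $s=t+t_0$, so that $(1-\mu\alpha_t)^m\le e^{-4/s}\le(s/(s+1))^4$. Applying (7) over one epoch gives

$$\epsilon_{(t+1)m}\le\sqrt{\Big(\frac s{s+1}\Big)^4\epsilon_{tm}^2+mL\alpha_t^3V^2}+\alpha_t\Big(\frac2T+\frac1{s+1}\Big)V .$$

Let $E_t=(t+t_0)^2\epsilon_{tm}$ and $V'=V/(\mu m)$. For $t<T$ we have $s+1\le2s$ and $s+1\le2T$, so

$$E_{t+1}\le\sqrt{E_t^2+1024\,\kappa TV'^2}+40V'.$$

A second use of (7) gives $E_T\le t_0^2D+72\sqrt\kappa\,TV'$. Finally, $\|\mathbf x_K-\mathbf x^*\|_{\mathbb E}\le E_T/T^2+\alpha_TV$, and $\alpha_TV\le4V'/T$. ∎

### A.3. Proof of Lemma 3

The entries of $W(z+s)-s$ sum to zero. Fix $\mathcal I$ with $|\mathcal I|=j$, and let $y=W\mathbf 1_{\mathcal I}\in[0,1]^n$. For $t\in[0,1]$, let $\mathcal I_t=\{i:y_i>t\}$ and $j_t=|\mathcal I_t|$. Then $y=\int_0^1\mathbf 1_{\mathcal I_t}\,dt$ and $\int_0^1j_t\,dt=j$.

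Since $z\in\mathcal P$ and $j_t-j$ is an integer,

$$y^\top z\le\int_0^1j_t(n-j_t)\,dt=j(n-j)-\int_0^1(j_t-j)^2dt\le j(n-j)-\int_0^1|j_t-j|\,dt .$$

Let $\mathcal I'$ index $j$ largest entries of $y$. Each $\mathcal I_t$ either contains $\mathcal I'$ or is contained in it. Hence

$$\int_0^1|j_t-j|\,dt=\|y-\mathbf 1_{\mathcal I'}\|_1=2j-2\,\mathbf 1_{\mathcal I'}^\top W\mathbf 1_{\mathcal I}.$$

Positive semidefiniteness gives

$$2\,\mathbf 1_{\mathcal I'}^\top W\mathbf 1_{\mathcal I}\le\mathbf 1_{\mathcal I}^\top W\mathbf 1_{\mathcal I}+\mathbf 1_{\mathcal I'}^\top W\mathbf 1_{\mathcal I'}\le\mathbf 1_{\mathcal I}^\top W\mathbf 1_{\mathcal I}+j.$$

The integral is thus at least $j-\mathbf 1_{\mathcal I}^\top W\mathbf 1_{\mathcal I}=\frac12\|y-\mathbf 1_{\mathcal I}\|_1$. This in turn is at least $(y-\mathbf 1_{\mathcal I})^\top s$. Consequently,

$$\mathbf 1_{\mathcal I}^\top\big(W(z+s)-s\big)=y^\top z+(y-\mathbf 1_{\mathcal I})^\top s\le j(n-j).\qquad∎$$

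### A.4. Proof of Lemma 4

Let $M_k=(1-\delta)W_k$. On $\mathbf 1^\perp$, its norm is at most $\gamma=1-1/h$.

Given the realized matrices, (3) is linear in its input. The constant input with rows $-\nabla f_i(x^*)$ has zero average, so it contributes at most $\zeta h$ to $V$. From now on, $\mathbf w_k$ denotes the remaining part:

$$\mathbf w_{k+1}=M_k(\mathbf w_k+\boldsymbol\xi_k).$$

It is $\mathcal F_k$-measurable, and $\mathbf z_k=\mathbf w_k-\mathbf S_k$ satisfies

$$\mathbf z_0=0,\qquad\mathbf z_{k+1}=M_k\mathbf z_k-(I-M_k)\mathbf S_{k+1}. \tag{8}$$

*The average.* We have $J\mathbf z_{k+1}=(1-\delta)J\mathbf z_k-\delta J\mathbf S_{k+1}$. Under reshuffling, Lemma 1 gives $\|J\mathbf S_k\|_{\mathbb E}^2\le m\sigma^2/(2n)$. By convexity, $J\mathbf z_k$ obeys the same bound. Thus $\|J\mathbf w_k\|_{\mathbb E}^2\le2m\sigma^2/n$.

It remains to bound $\epsilon_k=\|\mathbf w_k^\perp\|_{\mathbb E}$.

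*Case (a).* By Lemma 1, $\beta_k:=\|\mathbb E[\boldsymbol\xi_k\mid\mathcal F_k]\|_{\mathbb E}\le\sigma/\sqrt{m-\ell}$. The inequality $\|\mathbf w_{k+1}^\perp\|\le\gamma\|\mathbf w_k^\perp+\boldsymbol\xi_k\|$ holds on every sample path. Squaring it and conditioning on $\mathcal F_k$ gives

$$\epsilon_{k+1}\le\gamma\sqrt{\epsilon_k^2+2\beta_k\epsilon_k+\sigma^2}\le\gamma\sqrt{\epsilon_k^2+\sigma^2}+\gamma\beta_k .$$

By (7), $\epsilon_k\le\sigma\sqrt h+\sum_{j<k}\gamma^{k-j}\beta_j$.

Any $r\le m$ consecutive terms $\beta_j$ sum to at most $2\sigma\sqrt r$. Hence any $\lceil h\rceil$ consecutive terms sum to at most $C\sigma(\sqrt h+h/\sqrt m)$. Since $\gamma^{\lceil h\rceil}\le1/e$, summing over such groups gives $\epsilon_k\le C\sigma(\sqrt h+h/\sqrt m)$.

*Case (b), first bound.* The eigenvalues of $M_k$ on $\mathbf 1^\perp$ lie in $[0,\gamma]$. For $\lambda$ in this interval, convexity gives

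$$(\lambda z-(1-\lambda)s)^2\le\lambda z^2+(1-\lambda)s^2\le\gamma z^2+s^2.$$

Diagonalizing $M_k$ in (8) therefore yields

$$\|\mathbf z_{k+1}^\perp\|^2\le\gamma\|\mathbf z_k^\perp\|^2+\|\mathbf S_{k+1}\|^2 .$$

This holds on every sample path, and for any input in place of $\mathbf S$. It gives $\|\mathbf z_k^\perp\|_{\mathbb E}^2\le hm\sigma^2/2$, and so $\epsilon_k^2\le2hm\sigma^2$.

*Case (b), second bound.* Fix a coordinate $r$ with $\nu:=m\max_i\sigma_{i,r}^2>0$, and set $B^2=\nu\log(1+h/n^2)$. Split the $r$th column of $\mathbf S_k$ as $s_k'+s_k''$, where $s_k'$ is the entrywise truncation to $[-B,B]$. By linearity of (8), the $r$th column of $\mathbf z_k^\perp$ splits as $z_k'+z_k''$.

The first part satisfies

$$z'_{k+1}=(1-\delta)\big[W_k(z'_k+s'_{k+1})-s'_{k+1}\big]+\delta\big[J(z'_k+s'_{k+1})-s'_{k+1}\big].$$

Apply Lemma 3 to $W_k$ and to $J$. Since $\mathcal P$ is convex, induction gives $z_k'\in2B\mathcal P$. Hence $\|z_k'\|_\infty\le2Bn$.

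For the second part, the tail bound of Lemma 1 shows that each entry of $s_k''$ has second moment at most

$$\int_0^\infty4y\,e^{-(B+y)^2/\nu}\,dy\le2\nu e^{-B^2/\nu}.$$

The pathwise inequality from the first bound now gives

$$\|z_k''\|_{\mathbb E}^2\le\frac{2h\nu}{1+h/n^2}\le2n^2B^2,$$

where we used $x/(1+x)\le\log(1+x)$.

Summing over the coordinates gives $\|\mathbf z_k^\perp\|_{\mathbb E}^2\le12\,m\hat\sigma^2n^2\log(1+h/n^2)$. Adding $\mathbf S_k^\perp$ changes only the constant, because $\sigma\le\hat\sigma$ and $n^2\log(1+h/n^2)\ge\log2$.

*Case (c).* Condition on the matrices. Then $\mathbf w_k^\perp=\sum_{j<k}Q_j\boldsymbol\xi_j$, with deterministic $Q_j$ satisfying $\|Q_j\|_2\le\gamma^{k-j}$.

Different agents have independent noise. For agent $i$ and coordinate $r$, the covariance matrix over time is block diagonal, with blocks

$$\frac m{m-1}\sigma_{i,r}^2\Big(I-\frac1m\mathbf 1\mathbf 1^\top\Big)\preceq2\sigma_{i,r}^2I.$$

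Hence $\epsilon_k^2\le2\sigma^2\sum_{j\ge1}\gamma^{2j}\le2\sigma^2h$.

*Case (d).* The argument for (a) applies with $\beta_k=0$, so $\epsilon_k^2\le\sigma^2h$. The average satisfies $J\mathbf w_{k+1}=(1-\delta)(J\mathbf w_k+J\boldsymbol\xi_k)$, with independent centered inputs. Thus $\|J\mathbf w_k\|_{\mathbb E}^2\le K\sigma^2/n$. ∎

## Appendix B. Proofs for the Lower Bounds

For $u\ge0$, the function in (5) equals

$$g(u,v)=\frac\mu2(u^2+v^2)+\frac\beta2\big(|v|-u/\sqrt\kappa\big)_+^2,\qquad\beta=L\,\frac{\kappa-1}{\kappa+1}\in[L/2,\,L-\mu].$$

Differentiating and using $y_+\ge y$, we obtain for $u\ge0$ and $0\le\eta\le1/L$

$$u-\eta\,\partial_ug\ge(1-2\mu\eta)u+\tfrac12\eta\sqrt{\mu L}\,|v|,\qquad|\partial_vg|\le L|v|. \tag{9}$$

Since $2\mu\eta\le\frac12$ and the mixing matrices are nonnegative, all iterates have $u\ge0$. So (9) applies at every step.

### B.1. Proof of Lemma 5

**Step 1: The keys.** The keys of an epoch are independent, identically distributed and centered. They are also independent of the seating at the start of that epoch.

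Each key has the form $\chi=-S/(m-q)$, where $S$ is the sum of the first $q$ draws. Since $m/5\le q\le m/4$, Lemma 1 gives $\mathbb ES^2\ge3m\sigma^2/20$. Integrating the tail bound gives $\mathbb ES^4\le4m^2\sigma^4$. By Hölder's inequality,

$$\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\frac{\sigma\sqrt m}{40}.$$

For two independent keys, Jensen's inequality now gives

$$\mathbb E(\chi-\chi')_+\ge\mathbb E\chi_+=\tfrac12\mathbb E|\chi|\ge\frac\sigma{80\sqrt m}.$$

**Step 2: The recursion for the PSD network.** Index all vectors by seats. Agents exchange seats only when their iterates are equal, so the exchanges do not affect the vector $v_k$ of second coordinates. Let $\xi_k$ list the numbers $a_j$ drawn at step $k$. Then

$$v_{k+1}=\big(\rho A+(1-\rho)J\big)\big(v_k+\eta_k\xi_k-\eta_k\partial_vg(\mathbf x_k)\big),\qquad A\in\{I,A_0,A_1\}.$$

Let $\omega=2\pi/N$. Define $\psi_s$ to equal $\sin(\omega(j+\frac12))$ on both seats of each $s$-pair $\{j,j+1\}$, and zero outside the rings. Then

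$$\mathbf 1^\top\psi_s=0,\qquad\|\psi_s\|_\infty\le1,\qquad A_s\psi_{1-s}=(\cos\omega)\,\psi_s. \tag{10}$$

Let $s_k$ be the type of the first averaging step at or after step $k$, continuing the alternation beyond the horizon. Set

$$Y_k=\tfrac1n\mathbb E\langle\psi_{s_k},v_k\rangle,\qquad b_k=\tfrac1n\mathbb E\langle\psi_{s_k},\xi_k\rangle,\qquad\theta_k=\tfrac1n\mathbb E\langle\psi_{s_k},\partial_vg(\mathbf x_k)\rangle .$$

By (9) and (10), relation (6) holds. Here $\lambda_k=\rho\cos\omega$ at averaging steps, and $\lambda_k=\rho$ otherwise.

**Step 3: The forcing term.** For $\ell<q$, the seating is independent of the current permutations, so $b_k=0$.

For $\ell\ge q$, the seating is $\mathcal F_{tm+q}$-measurable. Given $\mathcal F_{tm+q}$, the expected draw of each agent is its key. Hence $b_k=\frac1n\mathbb E\langle\psi_{s_k},\chi^{(k)}\rangle$, where $\chi^{(k)}$ lists the keys by seat at step $k$.

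At $\ell=q$, we have $\mathbb E\langle\psi_s,\chi^{(k)}\rangle=0$ for both values of $s$. On the seats $1,\dots,N/8$, the arguments of the sine lie in $[0,\pi/3]$, so both $\psi_0$ and $\psi_1$ are nondecreasing there. No exchange can therefore decrease either inner product, and $b_k\ge0$.

Inside each block, the exchanges perform odd–even transposition sort. This procedure sorts $d$ keys in $d$ alternating rounds, whichever parity comes first [17, Section 5.3.4]. So all blocks are sorted for $\ell\ge2q\ge q+d$.

The sorted arrangement maximizes $\langle\psi_s,\cdot\rangle$ among all rearrangements within blocks. Compare it with the arrangement that only orders the seats $j$ and $j+d/2$, for each $j$ in the lower half of a block. There are $\lfloor n/N\rfloor N/16\ge n/32$ such pairs. Since $d/2$ is even and the cosine is at least $\frac12$ on $[0,\pi/3]$,

$$\psi_s(j+d/2)-\psi_s(j)\ge\omega d/4\ge d/N .$$

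Ordering one pair thus increases the inner product by at least $(d/N)(\chi-\chi')_+$, where $\chi$ and $\chi'$ are its initial lower and upper keys. By Step 1, we may take

$$b=\frac{d\,\sigma}{2560\,N\sqrt m}.$$

**Step 4: The decay.** Let $H=N^2/(60d)$. Then $H\ge8N/60\ge1$, and $bH\ge c\sigma\Gamma(h')/\sqrt m$ because $N\ge\Gamma(h')/2$. Since $d\ge\min\{m,N\}/10$,

$$mH\le\max\{N^2,mN\}/6\le h'/6 .$$

In particular $H\le T/\kappa$. Using $\rho\ge e^{-2/\tau}$ and $\cos\omega\ge e^{-\omega^2}$, the product of the $\lambda_k$ over an epoch is at least

$$\exp\Big(-\frac{2m}\tau-d\omega^2\Big)\ge\exp\Big(-\frac1{3H}-\frac2{3H}\Big)=e^{-1/H}.$$

**Step 5: The general network.** Two agents that transpose their iterates and then exchange seats leave the value at each seat unchanged. In terms of seats, every step therefore applies $\rho I+(1-\rho)J$.

Repeat Steps 2 and 3 with a single vector $\psi$. It equals $-1$ on lower seats, $+1$ on upper seats, and $0$ on an unpaired seat. Then $\lambda_k=\rho$ and $b_k=0$ for $\ell\le q$. For $\ell>q$,

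$$b_k=\frac{2\lfloor n/2\rfloor}n\,\mathbb E(\chi-\chi')_+\ge\frac\sigma{120\sqrt m}.$$

Take $H=h'/(2m)$. Then $1\le H\le T/\kappa$ and $\rho^m\ge e^{-2m/\tau}\ge e^{-1/H}$. ∎

### B.2. Proof of Lemma 6

Let $U_k=\mathbb E\bar u_k$. Mixing preserves averages, so (9) gives

$$U_{k+1}\ge(1-2\mu\eta_k)U_k+\tfrac12\sqrt{\mu L}\,\eta_kR_k,\qquad 1-2\mu\eta_k\ge e^{-4\mu\eta_k}.$$

Call the sum of $\eta_k$ over a set of steps its *mass*. If the whole run has mass below $1/\mu$, then $U_K\ge e^{-4}D$ and we are done.

Otherwise, take the shortest final segment of steps with mass at least $1/\mu$. Extend it backward by at most seven steps, so that it contains at least eight steps of its first epoch. The resulting segment $\mathcal S$ has mass $a$, where $1/\mu\le a\le1/\mu+8/L\le3/\mu$. Therefore

$$U_K\ge\tfrac12e^{-12}\sqrt{\mu L}\sum_{k\in\mathcal S}\eta_kR_k. \tag{11}$$

Cut $\mathcal S$ at epoch boundaries into at most $T/H+1\le2T/H$ intervals, each meeting at most $\lceil H\rceil$ epochs. Fix an interval $\mathcal B$ with mass $a_{\mathcal B}>0$, and put $Q_{\mathcal B}=\sum_{k\in\mathcal B}\eta_kR_k$.

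The product of the $\lambda_k$ over $\mathcal B$ is at least $e^{-2}$. Unrolling (6) between two steps $j<k$ of $\mathcal B$ gives

$$e^{-2}\sum_{j\le i<k}\eta_ib_i\le R_j+R_k+LQ_{\mathcal B}.$$

Multiply by $\eta_j\eta_k$ and sum over all such pairs to obtain

$$e^{-2}\sum_{j<i<k\ \text{in}\ \mathcal B}\eta_j\eta_i\eta_k\,b_i\le a_{\mathcal B}(1+La_{\mathcal B})\,Q_{\mathcal B}. \tag{12}$$

Call a step *late* if $\ell\ge2q$. In every epoch that meets $\mathcal B$, the late steps in $\mathcal B$ number at least eight, and they form at least half of that epoch's steps in $\mathcal B$. The stepsize is constant within an epoch. Hence the late steps of $\mathcal B$ have total mass $a'\ge a_{\mathcal B}/2$, and each has mass at most $a'/8$.

Restricting the sum in (12) to triples of late steps bounds it from below by

$$\frac b6\cdot a'\cdot\frac{7a'}8\cdot\frac{6a'}8\ge\frac{b\,a_{\mathcal B}^3}{80}.$$

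Thus $Q_{\mathcal B}\ge c\,b\,a_{\mathcal B}^2/(1+La_{\mathcal B})$, which also holds when $a_{\mathcal B}=0$. By the Cauchy–Schwarz inequality and $La\le3\kappa\le3T/H$,

$$\sum_{k\in\mathcal S}\eta_kR_k\ge\frac{c\,b\,a^2}{2T/H+La}\ge\frac{c\,bH}{5\mu^2T}.$$

Substituting this into (11) completes the proof. ∎

## References

[1] K. Huang, X. Li, A. Milzarek, S. Pu, and J. Qiu, "Distributed random reshuffling over networks," arXiv:2112.15287, 2021.

[2] I. Lobel, A. Ozdaglar, and D. Feijer, "Distributed multi-agent optimization with state-dependent communication," *Mathematical Programming*, vol. 129, pp. 255–284, 2011.

[3] K. Mishchenko, A. Khaled, and P. Richtárik, "Random reshuffling: Simple analysis with vast improvements," *NeurIPS*, 2020.

[4] S. Rajput, A. Gupta, and D. Papailiopoulos, "Closing the convergence gap of SGD without replacement," *ICML*, 2020.

[5] J. Cha, J. Lee, and C. Yun, "Tighter lower bounds for shuffling SGD: Random permutations and beyond," *ICML*, 2023.

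[6] Z. Liu, "Random reshuffling dominates stochastic gradient descent," arXiv:2606.32005, 2026.

[7] C. Yun, S. Rajput, and S. Sra, "Minibatch vs local SGD with shuffling: Tight convergence bounds and beyond," *ICLR*, 2022.

[8] K. Huang, L. Zhou, and S. Pu, "Distributed random reshuffling methods with improved convergence," arXiv:2306.12037, 2023.

[9] X. Jiang, X. Zeng, J. Sun, J. Chen, and L. Xie, "Distributed stochastic proximal algorithm with random reshuffling for non-smooth finite-sum optimization," arXiv:2111.03820, 2021.

[10] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," *ICML*, 2020.

[11] D. Kovalev, E. Gasanov, P. Richtárik, and A. Gasnikov, "Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks," arXiv:2106.04469, 2021.

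[12] F. Wang, Y. He, S. Alghunaim, and K. Yuan, "On the limits of stochastic Push-Pull over time-varying digraphs," arXiv:2610.32422, 2026.

[13] D. Blackwell and J. L. Hodges, "Design for the control of selection bias," *Annals of Mathematical Statistics*, vol. 28, 1957.

[14] E. G. Mishchenko and P. F. Pshenichka, "Reversible temperature exchange upon thermal contact," *American Journal of Physics*, vol. 85, 2017.

[15] R. Meshulam, "On products of contractions," *Discrete Mathematics*, vol. 154, 1996.

[16] K. Joag-Dev and F. Proschan, "Negative association of random variables with applications," *Annals of Statistics*, vol. 11, 1983.

[17] D. E. Knuth, *The Art of Computer Programming, Vol. 3: Sorting and Searching*, 2nd ed. Addison-Wesley, 1998.
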